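# Robust Classification of Heterogeneous Sets: How the Set Size Governs the Computational Cost

Claude

*Autonomous unpublished manuscript*

*Abstract:* In set classification, one label is predicted for a whole set of $m$ observations in $\mathbb R^p$. The theory of covariance-engaged set classifiers assumes that all sets in a class share one normal distribution. We allow an arbitrary distribution of labelled sets, and measure its Hellinger distance $\Delta$ from the nearest model with $k$ normal subclasses of unknown means and covariances. We construct a classifier with excess risk $O(\Delta+\varepsilon)$, where the constant is absolute. No sparsity, separation or minimum weight is required. For fixed $\varepsilon$, its cost is a power of $pm$ whose exponent is polynomial in $k^{1/m}\log k$. We prove that statistical query procedures require an exponent of this form for every $m$, even when the only departure from the model is a fraction $k^{-1/4}$ of outlying sets. Within that class of procedures, robust classification at cost $p^{\operatorname{polylog}k}$ is therefore possible if and only if $m$ is at least of order $\log k/\log\log k$. The upper bound also covers arbitrary distributions of set-specific means and covariances.

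## 1. Introduction

Many objects are measured through a collection of their parts. A tissue sample, for instance, is represented by the nuclei it contains, while the diagnosis belongs to the tissue. Ren, Jung and Qiao (2020) gave a decision-theoretic treatment of this problem. Under a normal model for each class, they proved that the Bayes risk decreases exponentially in the set size $m$, and they estimated a sparse Bayes rule by linear programming. Their Remark 8 argues that the value of sets goes beyond the larger number of training observations.

In their model, all sets of a class come from one distribution. Real sets differ from one another, and Jung and Qiao (2014) accordingly gave each set its own mean and covariance. Real sets may also be mislabelled, corrupted, or only approximately normal. We ask whether the Bayes rule can be learned efficiently in this situation, and how large the sets must be.

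For $m=1$, this is mixture discriminant analysis (Hastie and Tibshirani, 1996), and the obstacle is computational. A mixture of $k$ normal distributions can be learned robustly from polynomially many observations (Ashtiani et al., 2020). In the general algorithms, however, the exponent of $p$ grows at least linearly in $k$, and the tolerance to outliers deteriorates with $k$ (Moitra and Valiant, 2010; Liu and Moitra, 2021; Bakshi et al., 2022). A cost of $p^{\Omega(k)}$ is unavoidable for statistical query procedures (Diakonikolas, Kane and Stewart, 2017). These algorithms apply to sets regarded as vectors in $\mathbb R^{pm}$, but their exponents do not improve with $m$.

Much faster methods exist for exact mixtures with identity covariances (Diakonikolas and Kane, 2020; Gatmiry, Kelner and Lee, 2024). Grouped observations are also known to help identifiability (Vandermeulen and Scott, 2019) and list-decodable regression (Das et al., 2023; Diakonikolas et al., 2025). The last paper gives evidence that batches must grow when the overwhelming majority of them are outliers.

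We show that the cost of robust set classification is governed by $k^{1/m}\log k$. Section 2 describes the model. Section 3 constructs the Annealed Likelihood Polynomial Set (ALPS) classifier. Section 4 gives its oracle inequality and an application to general random effects. Section 5 gives a lower bound of the same form. In particular, no fixed set size removes the polynomial dependence of the exponent on $k$, whereas sets of size $\log k$ do.

Several ingredients come from earlier work. Squared polynomials times a normal density were used by Gallant and Nychka (1987), and positive semidefinite models were developed by Marteau-Ferey, Bach and Rudi (2020). The preprint arXiv:2612.38154 fits such models to Gaussian mixtures around a list of reference distributions, which list-decoding methods such as that of Ivkov and Kothari (2022) can supply. Gatmiry, Kelner and Lee (2024) maintain rough estimates of the means along decreasing noise levels. The robustness of likelihood over convex models is explained by Baraud and Birgé (2018). Our lower bound uses the hidden-subspace and duality methods of Diakonikolas, Kane and Stewart (2017) and Diakonikolas et al. (2021).

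The two main new steps are the following. The first is a random walk that extracts reference distributions from a fitted density, with a success probability independent of $p$. The second is a construction in which a vanishing fraction of outlying sets conceals all $k$ subclasses at once. All proofs are in the supplementary material.

## 2. Heterogeneous Set Classification

The training sets $(\mathcal X_i,\mathcal Y_i)$ and the testing set are drawn independently from a distribution $P$ on $\mathbb R^{pm}\times\{1,2\}$. We make no assumption on $P$. The risk of a rule $\phi$ is $P\{\phi(\mathcal X)\ne\mathcal Y\}$, and $R_B$ is the Bayes risk.

We identify distributions with their densities where possible. For a density $g$ on $\mathbb R^p$, write $g^m(x)=\prod_{i=1}^m g(x_i)$. The Hellinger distance and the affinity are
$$H(P,Q)=\Big\{\int(\sqrt{dP}-\sqrt{dQ})^2\Big\}^{1/2},\qquad \rho(P,Q)=\int\sqrt{dP\,dQ}.$$
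Recall that $H^2(P,Q)\le\|P-Q\|_1$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Subclass Models

For $\kappa\ge3$, let
$$\mathcal G=\{N(\mu,\Sigma):\ \|\mu\|\le\kappa,\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
Our costs depend only on $\log\kappa$, so exponentially ill-conditioned covariances are allowed. Let $\mathcal Q_k$ consist of the distributions
$$Q=\sum_{j=1}^k w_j\,g_j^m\otimes\delta_{y_j},\qquad g_j\in\mathcal G,\quad y_j\in\{1,2\},$$
where $w$ is any probability vector. The homogeneous model of Ren, Jung and Qiao has $k=2$. The misspecification of $P$ is
$$\Delta_k=\min_{Q\in\mathcal Q_k}H(P,Q).$$
For example, if $P$ is obtained from a member of $\mathcal Q_k$ by altering a fraction $\eta$ of the population of sets or labels, then $\Delta_k^2\le2\eta$.

### 2.2 The Role of the Set Size

For $k\ge2$ and a target accuracy $0<\varepsilon\le1/2$, define
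$$\omega=(2k/\varepsilon)^{1/m}\log(2k/\varepsilon).\tag{2.1}$$
Let $g=N(\mu,\Sigma)$ and $h=N(\nu,\Gamma)$. Put $\tilde\mu=\Gamma^{-1/2}(\mu-\nu)$ and $\tilde\Sigma=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. For $K\ge1$, write $g\in\mathcal B(h,K)$ if
$$K^{-1}I\preceq\tilde\Sigma\preceq KI,\qquad m\big(\|\tilde\mu\|^2+\|\tilde\Sigma-I\|_F^2\big)\le K.\tag{2.2}$$

Two facts explain (2.1). If $\rho(g^m,h^m)$ is at least a fixed power of $\varepsilon/k$, then (2.2) holds with $K$ polynomial in $\omega$. Under (2.2), the function $(g^m/h^m)^{1/2}$ is close to a polynomial whose degree does not depend on $p$. These are Lemmas 1(b) and 2 below. The difficulty is to find a suitable $h$ for each subclass.

## 3. Methodologies

We add normal noise to the data and remove it gradually. At each noise level, we fit a density around a list of normal references, and then use the fitted density to update the list. The tuning parameters are
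$$\alpha=\frac{\varepsilon^2}{4k},\quad \beta=\frac{\alpha}{200},\quad \rho_0=\frac{\beta}{21},\quad \xi=\frac{\alpha}{100},\quad \zeta=\frac{\varepsilon^2}{100},\quad t=\log\frac{8}{\rho_0^2},$$
$$K_0=84te^{8t/m},\qquad K=128K_0^6,\qquad n=\lceil9K^3+6K\log(1/\zeta)\rceil.$$
Thus $t$, $K$ and $n$ are at most $\omega^C$.

The noise variances start at $\sigma_0=pm\kappa^2$. They decrease by the factor $1-1/(2\sqrt{pm})$ until they are at most $1/(2\kappa\sqrt{pm})$. One further level, $\sigma_S=0$, ends the sequence. Then $S\le C\sqrt{pm}\log(pm\kappa)$. Put $\delta=\varepsilon/\{3(S+1)\}$.

### 3.1 Likelihood Fitting around References

Let $\mathcal R$ be a list of normal distributions on $\mathbb R^p$. For $h\in\mathcal R$, take an $L^2(h^m)$-orthonormal basis of the polynomials of degree at most $n$. Multiply its members by $\sqrt{h^m}$, and collect them in a vector $\Phi_h(x)$. Define
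$$f_M(x,y)=\sum_{h\in\mathcal R}\Phi_h(x)^TM_{h,y}\Phi_h(x).$$
Here $M$ is the symmetric block-diagonal matrix with blocks $M_{h,y}$. Its order is $D=2|\mathcal R|\binom{pm+n}{n}$, and it is constrained by
$$M\succeq(\zeta/D)I,\qquad \operatorname{tr}M=1.\tag{3.1}$$
The functions $f_M$ form a convex family $\mathcal M(\mathcal R)$ of strictly positive probability densities.

We fit $M$ by projected stochastic gradient ascent on the log-likelihood. We use $N_0=\lceil2D^2/(\zeta\xi\delta)^2\rceil$ fresh training sets, one per step, with step size $\sqrt2\zeta/(D\sqrt{N_0})$. The fitted density corresponds to the average of the iterates.

### 3.2 Updating the References

This step uses no training data. Its inputs are a list $\mathcal R$ and a density $f$ on $\mathbb R^{pm}$ that can be evaluated.

Fix $h\in\mathcal R$, and use affine coordinates on $\mathbb R^p$ in which $h=N(0,I)$. Pairs consisting of a vector and a symmetric matrix carry the norm $(\|u\|^2+\|A\|_F^2)^{1/2}$. Put $s=1/(2K)$. For a standard normal $Z=(Z_1,\dots,Z_m)\in\mathbb R^{pm}$, let
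$$W(Z)=\frac1{\sqrt m}\sum_{i=1}^m\Big(\frac{Z_i}{\sqrt s},\ \frac{Z_iZ_i^T-I}{2s}\Big).$$
A *walk* has state $\theta=(\nu,\Gamma)$, which represents $h_\theta=N(\nu,\Gamma)$. It starts at $(0,I)$ and repeats the following $\lceil10^4K^3\rceil$ times.

1. Let $F$ be the indicator of $\{f>12h_\theta^m\}$, and draw $X$ from $N(\nu,\Gamma-sI)^m$.
2. Let $\hat v$ be the average of $F(X+\sqrt sZ)W(Z)$ over $\lceil2^{15}K^3p^2\rceil$ independent draws of $Z$.
3. Add $\hat v/(192K^2\sqrt m)$ to $\theta$, and clip the eigenvalues of $\Gamma$ to $[1/K,K]$.

From each $h\in\mathcal R$, run $\lceil e^{C_0K^8}\log(k/\delta)\rceil$ independent walks, where $C_0=3\cdot10^6$. Every distribution visited is a *candidate*.

We then shorten the list of candidates. Suppose there are $L$ of them. For each candidate $h'$, estimate $\rho(f,h'^m)$ by averaging $(f/h'^m)^{1/2}$ over $\lceil16L/(\rho_0^2\delta)\rceil$ draws from $h'^m$. Discard $h'$ if the estimate is below $3\rho_0/4$. Among the remaining candidates, greedily choose a maximal family with $\rho(h'^m,h''^m)<e^{-t}$ for all distinct members. The updated list consists of this family, truncated if necessary to $\lfloor e^t\rfloor$ members, together with $N(0,I_p)$.

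### 3.3 The ALPS Classifier

Start with $\mathcal R_0=\{N(0,\sigma_0I)\}$. For $i=0,\dots,S$, take fresh training sets, add independent $N(0,\sigma_iI)$ noise to every observation, and fit $\hat f_i\in\mathcal M(\mathcal R_i)$. If $i<S$, obtain $\mathcal R_{i+1}$ by updating $\mathcal R_i$ with $f=\hat f_i(\cdot,1)+\hat f_i(\cdot,2)$. With $\hat f=\hat f_S$, the classifier is
$$\hat\phi(\mathcal X)=2-\mathbf 1\{\hat f(\mathcal X,1)>\hat f(\mathcal X,2)\}.$$

## 4. Theoretical Properties of ALPS

We count real arithmetic operations, elementary functions and normal draws at unit cost, and symmetric eigendecompositions at cubic cost. The first result shows that an update shrinks the neighbourhood containing a subclass. This prevents errors from accumulating across noise levels.

**Proposition 1.** *Let $f$ be a density on $\mathbb R^{pm}$. Fix at most $k$ normal distributions $g$, each of which belongs to $\mathcal B(h,K)$ for some $h\in\mathcal R$ and satisfies*
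$$g^m\{f\ge\beta g^m\}\ge1/3.\tag{4.1}$$
*With probability at least $1-2\delta$, each of them belongs to $\mathcal B(h'',4K_0^3)$ for some $h''$ in the updated list.*

Let $\hat R$ be the risk of $\hat\phi$, conditional on the training data and the internal randomization.

**Theorem 1.** *ALPS uses at most $(2pm)^{\omega^C}(\log\kappa)^C$ training sets and operations. For every distribution $P$, with probability at least $1-\varepsilon$,*
$$H(P,\hat f)\le30\Delta_k+13\varepsilon,\qquad \sqrt{\hat R}\le\sqrt{R_B}+60\Delta_k+26\varepsilon.$$
*In particular, $\hat R\le R_B+C(\Delta_k+\varepsilon)$.*

**Remark 1.** The constant in front of $\Delta_k$ does not depend on $k$. The outlying sets may therefore greatly outnumber the sets of any one subclass. When $m\ge\log(2k/\varepsilon)$, the exponent in the cost is polylogarithmic in $k/\varepsilon$.

Because Theorem 1 tolerates misspecification, it also applies to continuous random effects. Let $(g,\mathcal Y)$ have any distribution $\Pi$ on $\mathcal G\times\{1,2\}$, and let $\mathcal X$ have density $g^m$ given $(g,\mathcal Y)$. Write $f_\Pi$ for the density of $(\mathcal X,\mathcal Y)$, and put
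$$\iota=\log\{g^m(\mathcal X)/f_\Pi(\mathcal X,\mathcal Y)\}.$$
The mean of $\iota$ exceeds the mutual information between $g$ and $\mathcal X$ given $\mathcal Y$ by at most $\log2$.

**Corollary 1.** *Suppose that $\operatorname{pr}(\iota>I_0)\le\varepsilon^2$ for some $I_0\ge0$, and put $J=I_0+7\log(1/\varepsilon)$. Run ALPS with $k=\lceil e^{I_0}/\varepsilon^4\rceil$. Then $\omega\le Je^{J/m}$ and, for every $P$, with probability at least $1-\varepsilon$,*
$$\hat R\le R_B+C\{H(P,f_\Pi)+\varepsilon\}.$$

**Remark 2.** The procedure needs no knowledge of $\Pi$ beyond $I_0$ and $\kappa$. Its exponent is polynomial in $J$ as soon as the information per observation, $J/m$, is bounded.

## 5. Necessity of Large Sets

A statistical query (SQ) procedure (Kearns, 1998) adaptively chooses functions $\varphi:\mathbb R^{pm}\times\{1,2\}\to[-1,1]$. For each, it receives a value within a tolerance $\tau$ of $E_P\varphi$. A query may depend on all the observations in a set.

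ALPS uses the data only through bounded gradients. By Lemma 3, Theorem 1 also holds for an SQ version, with the number of queries and $1/\tau$ both bounded by the stated cost.

**Theorem 2.** *There are absolute constants $k_0$ and $c>0$ with the following property. For $k\ge k_0$, $m\ge1$, $p\ge k^8$ and $\kappa=k^5$, there is a finite family of distributions such that:*

*(a) each member has $R_B\le0.01$, and is a mixture of an element of $\mathcal Q_{k+1}$ with a fraction $k^{-1/4}/2$ of outlying sets;*

*(b) every SQ procedure that makes at most $\exp(p^{1/4})$ queries of tolerance*
$$\tau\ge p^{-c\,(k^{1/(8m)}+\log k)}$$
*has expected risk at least $0.49$ for some member of the family and some valid answers.*

Define the cost of an SQ procedure as the larger of its number of queries and $1/\tau$.

**Corollary 2.** *Let $k$ be sufficiently large, $p\ge\max(k^8,m)$ and $\kappa=k^5$. Consider the least cost of attaining expected risk at most $0.1$ for all $P$ with $\Delta_{k+1}\le k^{-1/8}$ and $R_B\le0.01$. This cost lies between*
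$$p^{(k^{1/m}\log k)^c}\qquad\text{and}\qquad p^{(k^{1/m}\log k)^C}.$$
*As $k\to\infty$, it is $p^{(\log k)^{O(1)}}$ if and only if $m=\Omega(\log k/\log\log k)$.*

**Remark 3.** The barrier is computational. With unlimited computation, polynomially many training sets suffice, by applying Ashtiani et al. (2020) to each class in dimension $pm$. Theorem 2 relies on the outlying sets, and makes no claim about exactly specified mixtures.

**Remark 4.** We have not determined the best powers $c$ and $C$ in Corollary 2. The constants in ALPS are large, and it is not proposed as a practical procedure.

## Supplementary Materials

### S1. Technical Lemmas

**Lemma 1.** *Let $g$, $h$ and $h'$ be normal distributions.*

*(a) If $g\in\mathcal B(h,K_1)$ and $h\in\mathcal B(h',K_2)$, then $g\in\mathcal B(h',4K_1K_2^2)$.*

*(b) If $\rho(g^m,h^m)\ge e^{-t}$, then $g\in\mathcal B(h,K_0)$.*

*(c) For $g=N(\mu,\Sigma)\in\mathcal G$, let $g_{(i)}=N(\mu,\Sigma+\sigma_iI)$. Then $g_{(0)}\in\mathcal B(N(0,\sigma_0I),2)$ and $g_{(i+1)}\in\mathcal B(g_{(i)},2)$.*

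*Proof.* (a) Take $h'=N(0,I)$, $h=N(\nu,\Gamma)$ and $g=N(\mu,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[1/(K_1K_2),K_1K_2]$, and $m(\|\mu-\nu\|^2+\|\Sigma-\Gamma\|_F^2)\le K_1K_2^2$. The triangle inequality gives the claim.

(b) Take $h=N(0,I)$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. With $b=t/m$, the assumption reads
$$-4\log\rho(g,h)=\mu^T(I+\Sigma)^{-1}\mu+\sum_j\log\Big\{1+\frac{(\lambda_j-1)^2}{4\lambda_j}\Big\}\le4b.$$
Hence $\lambda_j^{\pm1}\le4e^{4b}$ and $\sum_j(\lambda_j-1)^2/(4\lambda_j)\le e^{4b}-1\le4be^{4b}$. It follows that $\|\Sigma-I\|_F^2\le64be^{8b}$ and $\|\mu\|^2\le20be^{4b}$.

(c) In the first claim, $m\|\tilde\mu\|^2\le1$ and $\|\tilde\Sigma-I\|_{\rm op}\le1/(pm\kappa)$. In the second, including the last step, $\tilde\mu=0$ and $\|\tilde\Sigma-I\|_{\rm op}\le1/(2\sqrt{pm})$. ∎

**Lemma 2.** *If $g\in\mathcal B(h,K)$ for some $h\in\mathcal R$, then for each $y$ there is $f\in\mathcal M(\mathcal R)$ with $\|f-g^m\otimes\delta_y\|_1\le6\zeta$.*

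*Proof.* Choose coordinates in which $h$ is standard and $g$ has diagonal covariance. First consider one coordinate, with $g=N(\mu,\lambda)$ and $h=N(0,1)$. Put $a=(\lambda-1)/(\lambda+1)$ and $u=\mu/(1+\lambda)$. Then $\sqrt{gh}$ is $\rho(g,h)$ times the density of $N(u,1+a)$. The orthonormal Hermite coefficients $c_j$ of $\sqrt{g/h}$ therefore satisfy
$$\sum_j\frac{c_jw^j}{\sqrt{j!}}=\int\sqrt{gh}\,e^{wx-w^2/2}dx=\rho(g,h)\,e^{uw+aw^2/2}.$$
Mehler's formula gives, for $z>0$ with $|a|z<1$,
$$\sum_jc_j^2z^j=\rho(g,h)^2(1-a^2z^2)^{-1/2}\exp\Big(\frac{u^2z}{1-az}\Big).$$
Take $z=1+1/(2K)$. Since $|a|\le1-1/K$, we have $1-|a|z\ge1/(2K)$. The right side is then at most $\exp\{3K((\lambda-1)^2+\mu^2)\}$.

Now let $\psi=(g^m/h^m)^{1/2}$, a unit vector in $L^2(h^m)$, and let $\psi_j$ be its Hermite component of total degree $j$. Multiplying over the $pm$ coordinates and using (2.2) gives $\sum_j\|\psi_j\|^2z^j\le e^{3K^2}$. Since $\log z\ge1/(3K)$,
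$$\sum_{j>n}\|\psi_j\|^2\le e^{3K^2-n/(3K)}\le\zeta^2.$$
The normalized truncation $q$ of $\psi$ at degree $n$ satisfies $\|q-\psi\|\le2\zeta$. By Cauchy–Schwarz, $\|q^2h^m-g^m\|_1\le4\zeta$.

The density $q^2h^m\otimes\delta_y$ corresponds to a rank-one matrix $M_0\succeq0$ of trace one. Replacing $M_0$ by $(1-\zeta)M_0+(\zeta/D)I$ enforces (3.1), at a further cost of at most $2\zeta$. ∎

**Lemma 3.** *Apply the fit of Section 3.1 to independent draws from any distribution $P'$. With probability at least $1-\delta$, the output $\hat f$ satisfies*
$$\int\log(f/\hat f)\,dP'\le\xi\quad\text{for all }f\in\mathcal M(\mathcal R).\tag{S.1}$$
*The same holds if the gradients are obtained from $N_0D^2$ queries of tolerance $\xi\zeta/(4D^2)$.*

*Proof.* All ratios of members of $\mathcal M(\mathcal R)$ lie in $[\zeta/D,D/\zeta]$, so the integrals are finite. The function $\log f_M(x,y)$ is concave in $M$. Its gradient has Frobenius norm at most $\sum_h\|\Phi_h(x)\|^2/f_M(x,y)\le D/\zeta$. The feasible set has diameter at most $\sqrt2$.

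For projected ascent with step size $a$ and any directions $G_i$, telescoping the squared distances to a feasible $M$ gives (Zinkevich, 2003)
$$\sum_{i\le N_0}\langle G_i,M-M_i\rangle\le\frac1a+\frac a2\sum_{i\le N_0}\|G_i\|_F^2.$$
By concavity and unbiasedness, the expected optimality gap of the averaged iterate is at most $\sqrt2D/(\zeta\sqrt{N_0})\le\xi\delta$. Markov's inequality gives (S.1).

In the query version, each $G_i$ is within $\xi/4$ of the exact gradient and has norm at most $2D/\zeta$. The same inequality bounds the gap by $5\xi\delta/2+\sqrt2\xi/4\le\xi$. Added noise is accommodated by averaging each query over the noise. ∎

**Lemma 4.** *Suppose that $\hat f\in\mathcal M(\mathcal R)$ satisfies (S.1).*

*(a) For every $f\in\mathcal M(\mathcal R)$, we have $H(P',\hat f)\le6H(P',f)+2\sqrt\xi$.*

*(b) Let $g\in\mathcal B(h,K)$ with $h\in\mathcal R$. Suppose that some measure $G\le g^m$ of mass at least $1/2$ satisfies $P'\ge\alpha\,G\otimes\delta_y$. Then $g^m\{\hat f(\cdot,y)\ge\beta g^m\}\ge1/3$.*

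*Proof.* (a) Let $w=(f-\hat f)/(f+\hat f)$, $V=\int w^2(f+\hat f)$ and $H=H(P',f)$. Then $V\ge H^2(f,\hat f)$ and $\int wf=V/2$. Since
$$w\le-\log(1-w)=\log\{(f+\hat f)/(2\hat f)\},$$
convexity of the model and (S.1) give $\int w\,dP'\le\xi$.

With respect to a common dominating measure, write $P'-f=2\sqrt f(\sqrt{P'}-\sqrt f)+(\sqrt{P'}-\sqrt f)^2$. By Cauchy–Schwarz and $|w|\le1$,
$$V/2\le\xi+2\sqrt VH+H^2\le\xi+V/4+5H^2.$$
Thus $V\le4\xi+20H^2$, and the triangle inequality gives the claim.

(b) Take $f$ from Lemma 2, and apply (S.1) to $(\hat f+2\beta f)/(1+2\beta)$. This gives
$$\int\log(1+2\beta f/\hat f)\,dP'\le\xi+2\beta=\alpha/50.$$
The integrand is nonnegative, so $G\{\hat f(\cdot,y)<2\beta f(\cdot,y)\}\le1/(50\log2)<0.03$. Also, $g^m\{f(\cdot,y)<g^m/2\}\le12\zeta\le0.03$. The complement of these two events has $G$-mass at least $0.44$, and $\hat f(\cdot,y)\ge\beta g^m$ on it. ∎

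### S2. Proofs for Section 4

**Proof of Proposition 1.** Fix one of the given distributions $g$. Call a normal distribution $h'$ *adequate* if $g^m\{f>12h'^m\}\le1/6$. In that case, (4.1) shows that $\beta g^m\le f\le12h'^m$ on a set of $g^m$-probability at least $1/6$. Integrating over this set gives
$$\rho(g^m,h'^m)\ge\tfrac16\sqrt{\beta/12}\ge\rho_0,\qquad \rho(f,h'^m)\ge\frac{\beta}{6\sqrt{12}}\ge\rho_0.\tag{S.2}$$

*Step 1: one step of a walk.* Consider a walk started from an $h$ with $g\in\mathcal B(h,K)$. Write $g=N(\mu,\Sigma)$ in its coordinates. At a state $\theta=(\nu,\Gamma)$, put
$$d=\sqrt m\,(\mu-\nu,\ \Sigma-\Gamma).$$
Initially $\|d\|^2\le K$. Suppose that this bound holds at the current state and that $h_\theta$ is not adequate. Since $h_\theta^m\{f>12h_\theta^m\}\le1/12$,
$$\int Fg^m-\int Fh_\theta^m\ge1/12.\tag{S.3}$$

Let $\tilde F(x)=EF(x+\sqrt sZ)$, which is smooth with bounded derivatives. Differentiating the normal kernel gives
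$$v(x):=E\{F(x+\sqrt sZ)W(Z)\}=\frac1{\sqrt m}\sum_{i=1}^m\Big(\nabla_{x_i}\tilde F(x),\ \tfrac12\nabla^2_{x_i}\tilde F(x)\Big).$$
For every pair $(u,A)$, we have $E\langle W,(u,A)\rangle^2=2K\|u\|^2+2K^2\|A\|_F^2$. Since $0\le F\le1$, it follows that
$$\|v(x)\|\le\sqrt2K,\qquad E\|W\|^2\le4K^2p^2.\tag{S.4}$$

For $0\le a\le1$, let
$$\gamma_a=N\big(\nu+a(\mu-\nu),\ \Gamma+a(\Sigma-\Gamma)-sI\big).$$
Its covariance is at least $sI$. Gaussian integration by parts gives
$$\frac{\partial}{\partial a}\int\tilde F\gamma_a^m=\int\langle d,v\rangle\gamma_a^m.$$
The values of $\int\tilde F\gamma_a^m$ at $a=1$ and $a=0$ are the two integrals in (S.3). Hence $\int\langle d,v\rangle\gamma_a^m\ge1/12$ for some $a$. By (S.4), the event $E=\{\langle d,v\rangle\ge1/24\}$ then satisfies
$$\gamma_a^m(E)\ge1/(34K^{3/2}).$$

We transfer this bound to $\gamma_0^m$, which is the distribution of $X$. Consider two normal distributions with mean difference $u$ and covariances $C_1$ and $C_2=C_1+A$. The sum of their two Kullback–Leibler divergences is
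$$\tfrac12u^T(C_1^{-1}+C_2^{-1})u+\tfrac12\operatorname{tr}(C_1^{-1}AC_2^{-1}A).$$
Therefore $\mathrm{KL}(\gamma_a^m\|\gamma_0^m)\le2K^2\|d\|^2\le2K^3$. The data-processing inequality gives
$$\gamma_a^m(E)\log\{1/\gamma_0^m(E)\}\le2K^3+\log2,$$
and so $\gamma_0^m(E)\ge e^{-102K^5}$.

Given $X$, Chebyshev's inequality and (S.4) show that $\|\hat v-v(X)\|\le1/(48\sqrt K)$ with probability at least $1/2$. Thus, with probability at least $e^{-103K^5}$, we have $\langle d,\hat v\rangle\ge1/48$ and $\|\hat v\|\le2K$. On this event,
$$\Big\|d-\frac{\hat v}{192K^2}\Big\|^2\le\|d\|^2-\frac1{9216K^2}.\tag{S.5}$$
Clipping is the projection onto a convex set containing $\Sigma$, so it does not increase the distance.

*Step 2: the whole walk.* Call a step good if an adequate state has already been visited, or if (S.5) holds. Given that all earlier steps were good, a step is good with probability at least $e^{-103K^5}$. If all $\lceil10^4K^3\rceil$ steps are good, then an adequate state is visited, since otherwise $\|d\|^2$ would become negative. This has probability at least $e^{-C_0K^8}$. After the repetitions, with probability at least $1-\delta$, each given $g$ has an adequate candidate.

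*Step 3: shortening the list.* The second moment of $(f/h'^m)^{1/2}$ under $h'^m$ is one. Hence, with probability at least $1-\delta$, all the affinity estimates are accurate to within $\rho_0/4$. By (S.2), every adequate candidate then survives. Every survivor has affinity at least $\rho_0/2$ with $f$.

Let $h_1,\dots,h_r$ be the chosen family. Since $e^{-t}=\rho_0^2/8$,
$$\frac{r^2\rho_0^2}4\le\Big\langle\sqrt f,\sum_j\sqrt{h_j^m}\Big\rangle^2\le\Big\|\sum_j\sqrt{h_j^m}\Big\|_2^2\le r+\frac{r^2\rho_0^2}8.$$
Thus $r\le e^t$, and no truncation occurs. By maximality, each adequate candidate $h'$ satisfies $\rho(h'^m,h''^m)\ge e^{-t}$ for some member $h''$ of the family. Lemma 1(b) and (S.2) give $g\in\mathcal B(h',K_0)$ and $h'\in\mathcal B(h'',K_0)$. Lemma 1(a) completes the proof. ∎

**Proof of Theorem 1.** Every list has at most $e^t+1$ members, so $D\le2(e^t+1)(pm+1)^n$. All sample sizes and operation counts are polynomial in $D$, $e^{K^8}$, $k/\varepsilon$ and $S$. This proves the cost bound.

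Let $Q=\sum_jw_jg_j^m\otimes\delta_{y_j}$ attain $\Delta=\Delta_k$, and let $E=\{dP\ge dQ/4\}$. On $E^c$, we have $(\sqrt{dQ}-\sqrt{dP})^2\ge dQ/4$. Hence $Q(E^c)\le4\Delta^2$.

Call $j$ *visible* if $w_j\ge\varepsilon^2/k$ and $(g_j^m\otimes\delta_{y_j})(E)\ge1/2$. The remaining indices have total weight at most $\varepsilon^2+8\Delta^2$. For a visible $j$, restriction to $E$ gives a measure $G_j\le g_j^m$, of mass at least $1/2$, with
$$P\ge\alpha\,G_j\otimes\delta_{y_j}.$$
These inequalities and the mass are preserved by convolution. They therefore hold at every noise level, with $g_j$ replaced by $g_{j(i)}$.

We claim that, at level $i$, every visible $j$ has $g_{j(i)}\in\mathcal B(h,K)$ for some $h\in\mathcal R_i$. Lemma 1(c) proves this for $i=0$. Suppose that it holds at level $i<S$, and condition on the past. By Lemmas 3 and 4(b), the fitted marginal density satisfies (4.1) for every visible $g_{j(i)}$, except with probability $\delta$. Proposition 1 then gives $g_{j(i)}\in\mathcal B(h'',4K_0^3)$ for some $h''\in\mathcal R_{i+1}$, except with further probability $2\delta$. By Lemma 1(a) and (c),
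$$g_{j(i+1)}\in\mathcal B\big(h'',\,4\cdot2\cdot(4K_0^3)^2\big)=\mathcal B(h'',K).$$
Consequently, with probability at least $1-3\delta(S+1)=1-\varepsilon$, the claim holds at level $S$ and the last fit satisfies (S.1) with $P'=P$.

On this event, replace each visible component of $Q$ by its approximation from Lemma 2. Replace every other component by an arbitrary member of $\mathcal M(\mathcal R_S)$. The resulting $f\in\mathcal M(\mathcal R_S)$ satisfies
$$H^2(f,Q)\le\|f-Q\|_1\le6\zeta+2\varepsilon^2+16\Delta^2.$$
Thus $H(P,f)\le5\Delta+2\varepsilon$, and Lemma 4(a) gives $H(P,\hat f)\le30\Delta+13\varepsilon$.

Finally, the square roots of the probabilities of any event under $P$ and $\hat f$ differ by at most $H(P,\hat f)$. Apply this to the error events of $\hat\phi$ and of the Bayes rule. Since $\hat\phi$ minimizes the risk under $\hat f$, we obtain $\sqrt{\hat R}\le\sqrt{R_B}+2H(P,\hat f)$. ∎

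**Proof of Corollary 1.** We use the soft-covering argument (Han and Verdú, 1993). Draw $(g_j,y_j)$, $j\le k$, independently from $\Pi$. Let $T_j=g_j^m\otimes\delta_{y_j}$, so that $ET_j=f_\Pi$. Put $T_j'=T_j\mathbf 1\{T_j\le e^{I_0}f_\Pi\}$.

Pointwise, $\operatorname{Var}(T_j')\le e^{I_0}f_\Pi^2$. Also, $E\int(T_j-T_j')=\operatorname{pr}(\iota>I_0)\le\varepsilon^2$. Hence
$$E\Big\|\frac1k\sum_jT_j-f_\Pi\Big\|_1\le\sqrt{e^{I_0}/k}+2\varepsilon^2\le3\varepsilon^2.$$
It follows that $\Delta_k\le H(P,f_\Pi)+\sqrt3\varepsilon$. Since $\log(2k/\varepsilon)\le J$, Theorem 1 gives the result. ∎

### S3. Proofs for Section 5

Throughout this section, $k$ is sufficiently large. Expectations and norms refer to the standard normal distribution unless stated otherwise. We use two classical facts.

* A polynomial $q$ of degree at most $\ell$ satisfies $\|q\|_4\le3^{\ell/2}\|q\|_2$ (hypercontractivity). By Hölder's inequality, $\|q\|_2\le3^\ell\|q\|_1$.
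* The Hermite functions, normalized in $L^2(dx)$, are bounded by $\pi^{-1/4}$ (Indritz, 1961).

Among the following two choices, use the one with the larger $\ell$:
$$\begin{aligned}
\text{(i)}\quad&a=\sqrt{8\log k/m},&&\lambda=1,&&\ell=\lfloor(\log k)/50\rfloor;\\
\text{(ii)}\quad&a=0,&&\lambda=k^{-4/m}/600,&&\ell=\lfloor k^{1/(8m)}/2\rfloor-1.
\end{aligned}$$
Then $c(k^{1/(8m)}+\log k)\le\ell\le k^{1/8}$, and (ii) is used only when $m\le\log k$. Let $r$ be the density of $N(a,\lambda)^m$ relative to $N(0,1)^m$.

**Lemma 5.** *We have $Er^2\le k^8$. Moreover, $|E(rq)|\le k^{1/8}\|q\|_1$ for every polynomial $q$ on $\mathbb R^m$ of degree at most $\ell$.*

*Proof.* In case (i), $Er^2=e^{ma^2}=k^8$. The projection of $r$ onto polynomials of degree at most $\ell$ has squared norm
$$\sum_{i\le\ell}(8\log k)^i/i!\le(8e\log k/\ell)^\ell.$$
Hence $|E(rq)|\le(72e\log k/\ell)^{\ell/2}\|q\|_1\le k^{1/8}\|q\|_1$.

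In case (ii), $Er^2=\{\lambda(2-\lambda)\}^{-m/2}\le k^2\,600^{m/2}\le k^6$. The function $F(z)=q(z)e^{-\|z\|^2/2}$ lies in the span of $(\ell+1)^m$ products of Hermite functions. Therefore
$$\sup F^2\le(\ell+1)^m\pi^{-m/2}\int F^2dz\le(\ell+1)^m\pi^{-m/2}\sup|F|\int|F|\,dz.$$
This gives $|q(z)|\le\{\sqrt2(\ell+1)\}^me^{\|z\|^2/2}\|q\|_1$. Under $N(0,\lambda)^m$, the mean of $e^{\|z\|^2/2}$ is $(1-\lambda)^{-m/2}\le2^{m/2}$. The claim follows because $\{2(\ell+1)\}^m\le k^{1/8}$. ∎

For $z=(z_1,\dots,z_k)\in(\mathbb R^m)^k$, put $\bar r(z)=k^{-1}\sum_jr(z_j)$. Let $\eta=k^{-1/4}$. Concealing one subclass requires a large correction. The next lemma shows that the $k$ corrections nearly cancel.

**Lemma 6.** *There is a density $r_{\rm out}$ relative to the standard normal distribution such that $A=(1-\eta)\bar r+\eta r_{\rm out}$ has the following properties. The function $A-1$ is orthogonal to every polynomial of degree at most $\ell$, and $\|A-1\|_2^2\le4k^8$.*

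*Proof.* By Lemma 5 and the Hahn–Banach theorem in $L^1$, there is a function $b_0$ on $\mathbb R^m$ with $|b_0|\le2k^{1/8}$ and $E(b_0q)=E\{(r-1)q\}$ for all $q$ of degree at most $\ell$. In particular, $Eb_0=0$.

Let $\bar b(z)=k^{-1}\sum_jb_0(z_j)$. Hoeffding's inequality gives
$$\operatorname{pr}(|\bar b|>\eta/2)\le2\exp(-k^{1/4}/32).$$
Let $q$ be a polynomial on $(\mathbb R^m)^k$ of degree at most $\ell$. Each $E(q\mid z_j)$ is also a polynomial of degree at most $\ell$. Hence
$$|E\{(\bar r-1)q\}|=|E(\bar bq)|\le\Big\{\frac\eta2+2\sqrt2\,k^{1/8}e^{-k^{1/4}/64}\,3^\ell\Big\}\|q\|_1\le\eta\|q\|_1.$$
The first inequality applies Cauchy–Schwarz on $\{|\bar b|>\eta/2\}$. The second uses $\ell\le k^{1/8}$.

A second application of Hahn–Banach gives a function $b$ with $|b|\le\eta$ and $E(bq)=E\{(\bar r-1)q\}$ for all such $q$. Then $r_{\rm out}=1-(1-\eta)b/\eta$ is nonnegative with mean one, and
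$$A-1=(1-\eta)(\bar r-1-b).$$
This proves the orthogonality, and gives $\|A-1\|_2\le k^4+1$. ∎

**Proof of Theorem 2.** Let $U=(u_1,\dots,u_k)$ be a $p\times k$ matrix with orthonormal columns. For a set $x$, put
$$z_j=(u_j^Tx_1,\dots,u_j^Tx_m),\qquad A_U(x)=A(z_1,\dots,z_k).$$
Under $P_U$, the two classes are equally likely. Class 1 is standard normal on $\mathbb R^{pm}$, and Class 2 has density $A_U$ relative to it.

(a) The term $r(z_j)$ describes $m$ independent observations from $N(au_j,\ I-(1-\lambda)u_ju_j^T)$, which belongs to $\mathcal G$. Thus $P_U$ has the stated form.

In case (i), choose Class 2 if the coordinates of some $z_j$ sum to more than $2\sqrt{m\log k}$. The error under Class 1 is at most $1/k$. The error under each subclass of Class 2 is at most $k^{-(\sqrt8-2)^2/2}$.

In case (ii), choose Class 2 if some $\|z_j\|^2\le200\lambda m$. By the chi-squared Chernoff bound, the error under Class 1 is at most $k(200e\lambda)^{m/2}\le1/k$. By Markov's inequality, the error under each subclass of Class 2 is at most $1/200$.

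In both cases, $R_B\le0.01$ for large $k$.

(b) Independent uniform unit vectors in $\mathbb R^p$ satisfy $|u^Tv|>p^{-1/4}$ with probability at most $2e^{-\sqrt p/2}$. A union bound over independent random frames gives a family $\mathcal U$ of $\lfloor e^{\sqrt p/8}\rfloor$ frames with
$$\|U^TV\|_{\rm op}\le kp^{-1/4}\le p^{-1/8}\qquad(U\ne V).$$

Let $T_i$ be the Hermite coefficient tensor of $A-1$ of degree $i$, normalized so that $\sum_i\|T_i\|^2=\|A-1\|_2^2\le4p$. The corresponding tensor of $A_U-1$ is $(I_m\otimes U)^{\otimes i}T_i$. By Lemma 6, $T_i=0$ for $i\le\ell$. Put $\tau_0=p^{-\ell/32}$. For distinct $U,V\in\mathcal U$,
$$|\langle A_U-1,A_V-1\rangle|\le\sum_{i>\ell}\|U^TV\|_{\rm op}^i\|T_i\|^2\le4p^{1-(\ell+1)/8}\le\tau_0^2.$$

Let $P_0$ make both classes standard normal and equally likely. For a query $\varphi$,
$$E_{P_U}\varphi-E_{P_0}\varphi=\tfrac12\langle\varphi(\cdot,2),A_U-1\rangle.$$
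Suppose that this difference exceeds $\tau_0$ for $L$ frames. Summing over them and applying Cauchy–Schwarz gives $4L^2\tau_0^2\le4pL+L^2\tau_0^2$. The same argument applies to $-\varphi$. Hence the difference exceeds $\tau_0$ in absolute value for at most $4p/\tau_0^2$ frames. Since $\ell\le p^{1/64}$, this number is at most $\exp(p^{1/4})$.

Choose $c$ so that $\tau\ge\tau_0$. Let the oracle answer $E_{P_0}\varphi$ whenever this is valid, and give the exact expectation otherwise. Fix the randomization of the procedure, and consider its run on the answers $E_{P_0}\varphi$. Treat the error indicator of the resulting classifier as one more query. Its expectation under $P_0$ is $1/2$.

Altogether, these queries exclude at most $(e^{p^{1/4}}+1)e^{p^{1/4}}\le0.01|\mathcal U|$ frames. For every other frame, the run is unchanged and the risk is at least $1/2-\tau_0$. Averaging over the frames and the randomization gives expected risk at least $0.99(1/2-\tau_0)\ge0.49$. ∎

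**Proof of Corollary 2.** For the upper bound, apply the SQ version of Theorem 1 with $k+1$ subclasses and $\varepsilon=10^{-3}$. For large $k$, it gives $\hat R\le0.02$ with probability at least $0.999$. Its cost has the stated form because $m\le p$ and $\omega\le Ck^{1/m}\log k$.

For the lower bound, the distributions in Theorem 2 have $\Delta_{k+1}^2\le k^{-1/4}$. The bound $\exp(p^{1/4})$ exceeds the reciprocal tolerance in that theorem, and
$$k^{1/(8m)}+\log k\ge(k^{1/m}\log k)^{1/16}.$$
Finally, $k^{1/m}$ is bounded by a power of $\log k$ exactly when $m=\Omega(\log k/\log\log k)$. ∎
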